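# Learned Prototypes and the Optimal Size Trade-Off for (P)ReLU MLP Mixtures of Experts on Arbitrary Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse mixture of experts evaluates one of its networks per input, so its accuracy depends on two budgets: the number $L$ of experts and the size $P$ of each. Kratsios, Sáez de Ocáriz Borde, Furuya and Law (2024) related these budgets for Hölder targets, with prototypes on a fixed net. We determine the optimal relation for Sobolev and Besov targets on arbitrary compact domains. Suppose that $K\subset\mathbb R^n$ meets $O(2^{jd})$ dyadic cubes of side $2^{-j}$ and that the target has $s>n/q$ derivatives in $L^q$. Then ReLU experts with nearest-prototype routing reach the uniform error $O((LP^2)^{-\gamma})$, where $\gamma=(s-n/q)/d+1/q$. For $s>2$ we require $P\gtrsim\log L$. The resulting exponent is optimal for every compact set. On cubes and balls, the rate is optimal up to a constant among all routers with convex cells. Any router chosen independently of the target loses a factor $L^{1/q}$. For Hölder targets, an arbitrarily small loss in the exponent makes the number of experts independent of $n$ and their size linear in $n$.

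## 1 Introduction

Mixtures of experts (MoEs) separate the parameters a model stores from those it uses on a given input. A basic question is how many experts of a given size are needed to reach a given accuracy.

Kratsios et al. [1] studied this question for mixtures of (P)ReLU multilayer perceptrons routed to the nearest prototype (MoMLPs). Their main theorem [1, Theorems 4.1 and 5.3] approximates an $\alpha$-Hölder map to accuracy $\varepsilon$ with experts of size $O(\varepsilon^{-r})$. On a subset of $\mathbb R^n$ with doubling number $2^d$, it uses $O(\varepsilon^{2rd/n-d/\alpha})$ experts.

That construction treats each cell as a full $n$-dimensional ball, so larger experts help little when $d\ll n$. It also gives all cells the same radius, so one rough spot of the target sets the resolution everywhere. We remove both losses by placing the prototypes so that each expert stores an equal share of the bits describing the target. We then prove matching lower bounds.

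**Summary of Contributions.** Table 1 compares the estimates.

| Target and domain | Bound from [1] | This paper |
|---|---|---|
| $\alpha$-Hölder, dimension $d$ | $\varepsilon^{2rd/n-d/\alpha}$ | $\varepsilon^{2r-d/\alpha}$ |
| $s$ derivatives in $L^q$, cube | $\varepsilon^{2r-n/\beta}$ | $\varepsilon^{2r-n/s}$ |
| $s$ derivatives in $L^q$, dimension $d$ | $\varepsilon^{2rd/n-d/\beta}$ | $\varepsilon^{2r-d/(\beta+d/q)}$ |
| Meaning of "dimension $d$" | doubling number $2^d$ | box counts only |

*Table 1: Number of experts of size $O(\varepsilon^{-r})$, $r>0$, omitting constants and maxima with $1$. Here $\beta=s-n/q$. In rows 2 and 3 we apply [1] through the embedding into $\beta$-Hölder maps, for $\beta<1$. In row 2 we count its net by volume.*

Theorem 4.1 gives the upper bounds, with no logarithmic factors. Theorem 4.2 and Corollary 4.3 give the lower bounds. They also show that the order in [1] cannot be improved for Hölder maps on a full-dimensional ball, once its net is counted by volume. Theorem 4.4 removes the ambient dimension from the constants.

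We compare throughout with the detailed estimate in [1, Appendix A]. The summary in [1, Table 1] lists $\varepsilon^{2r/n-1/\alpha}$ experts, which omits the power $d$. By Theorem 4.2(i), that entry cannot hold literally for $n\ge2$ and $0\le r<n/(2\alpha)$.

## 2 Related Work

**Approximation by MoEs.** The closest work is [1]. Wang and E [2] approximate functions on a manifold with one expert per chart. Mayaki [3] gives two constructions on manifolds, limited respectively by the number of experts and by the active parameters. He et al. [4] obtain the rate $L^{-1/n}$ for Lipschitz targets and constant experts. We know of no earlier sharp joint rate for Besov targets or for general compact sets.

**Approximation by a Single Network.** Bit extraction [5] gives the rate $P^{-2s/n}$ on cubes. This is due to Yarotsky [6] for Hölder maps with $s\le1$ and to Siegel [7] for Sobolev and Besov classes. Width and depth are treated jointly in [8, 9, 10]. Nagler and Langer [11] treat Hölder maps on sets of low Minkowski dimension, and Liu, Cheng and Liao [12] study adaptivity to nonuniform regularity. Applying these results cell by cell on a fixed net cannot give Theorem 4.1, by Theorem 4.2(iii).

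**Encoding and Partitioning.** We use several known ideas.

- Adaptive dyadic approximation and its encoding go back to [13, 14]. Multilevel polynomial codes inside networks appear in [7].
- Navigating a tree by rank queries is due to Jacobson [15].
- Repairing grid boundaries by a median is due to [16]; see also [7, 10].
- Our prototypes come from the greedy construction of weak $\epsilon$-nets for balls [17]. Banik et al. [18] combined that construction with cones to bound the number of points in a Voronoi cell. We adapt both steps to weighted cubes of all sizes. Our routing trees are those of [19].
- Counting routing patterns is standard in the analysis of MoEs; see [20].
- The projection argument for Theorem 4.4 follows ideas of [21, 22].

**Paper Overview.** Section 3 fixes the setting and Section 4 states the results. Section 5 presents the main lemmas and a technical version of the approximation theorem for any continuous target. Proofs are in Appendix A.

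## 3 Preliminaries

### 3.1 Notation

We write $|x|$ for the Euclidean norm on $\mathbb R^n$ and $\|y\|$ for the maximum norm on $\mathbb R^m$. Logarithms are to base $2$. The constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. Unless stated otherwise, they may depend on $n,m$ and the parameters of the domain and the smoothness class. They never depend on the target, the accuracy or the budgets $L,J,P$.

### 3.2 Background

**Multilayer Perceptrons.** A PReLU neuron applies $v\mapsto\max\{v,0\}+a\min\{v,0\}$ with a trainable slope $a$. ReLU is the case $a=0$. The *depth* of an MLP is its number of hidden layers, and its *width* is the size of its largest hidden layer. Its *size* counts all weights, biases and slopes, including zeros.

**Domains.** Let $\mathcal D_j$, $j\ge0$, consist of the closed cubes $2^{-j}(z+[0,1]^n)$, $z\in\mathbb Z^n$. Such a cube $Q$ has level $j(Q)=j$ and side $\ell(Q)=2^{-j}$. Let $\mathcal D_j(E)$ consist of those meeting $E$, and put $N_j(E)=\#\mathcal D_j(E)$. Except in Theorem 4.4, $K$ is a nonempty compact subset of $[0,1]^n$. Our hypothesis on it is

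$$N_j(K)\le A\,2^{jd}\qquad(j\ge0),\tag{1}$$

with $d>0$. This holds for $d=n$, for sets with doubling number $2^d$, and for every $d$ above the upper Minkowski dimension $\limsup_j j^{-1}\log N_j(K)$.

**Targets.** Fix $s>0$ and $0<q\le\infty$ with $\beta:=s-n/q>0$. Fix an integer $k\ge s$, with $k\le2$ if $s\le2$. Write $\Delta_uf=f(\cdot+u)-f$. Let $\mathcal B$ be the set of continuous $f:\mathbb R^n\to\mathbb R^m$ with

$$\sup_x\|f(x)\|\le1,\qquad \|\Delta_u^kf\|_{L^q(\mathbb R^n)}\le|u|^s\quad(u\in\mathbb R^n).$$

The case $k=1$, $q=\infty$ is the Hölder class of [1], up to normalization. For $k>s$, the second condition is the usual Besov $B^s_{q,\infty}$ condition. For $q\ge1$, the class contains a ball of $W^{s,q}$. We put

$$\gamma=\gamma(d):=\frac\beta d+\frac1q .$$

Thus $\gamma=s/d$ if $q=\infty$, and $\gamma=s/n$ if $d=n$.

**VC Dimension.** By Sauer's lemma, a class of VC dimension at most $D$ induces at most $(eM/D)^D$ labelings of $M\ge D$ points. Let $\mathcal F_P$ be the set of real-valued PReLU MLPs on $\mathbb R^n$ of size at most $P$. It is closed under precomposition with affine maps of $\mathbb R^n$. For an absolute constant $C_0\ge1$,

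$$\operatorname{VC}\{\mathbf 1[g>0]:g\in\mathcal F_P\}\le D:=\lceil C_0P^2\rceil.\tag{2}$$

Indeed, by [23, Theorem 2.2], a Boolean formula in $S$ polynomial inequalities of degree at most $\delta$, with $P$ real parameters, defines a class of VC dimension at most $2P\log(8e\delta S)$. For one architecture, listing activation patterns gives $S\le(P+1)2^P$ and $\delta\le2P+2$. There are at most $2^P$ architectures, and Sauer's lemma gives (2) for their union.

### 3.3 Definition: The MoMLP and Its Routers

**Definition 3.1.** A *mixture with $L$ experts* is a map $\hat f=\sum_{i=1}^L\hat f_i\mathbf 1_{C_i}$, where the $\hat f_i$ are PReLU MLPs and the cells $C_i$ partition $\mathbb R^n$.

- It is a *flat MoMLP* if the $C_i$ are the Voronoi cells of distinct prototypes in $\mathbb R^n$, with ties given to the smallest index.
- It is a *tree MoMLP* if the $C_i$ correspond to the leaves of a binary tree. Each internal node stores two distinct prototypes, one per child, and sends the input to the nearer one, with ties going left.

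The first is the model of [1, Definition 3.2]. The second formalizes the hierarchical routing discussed in [1, Section 4.1], and a node can cut along any hyperplane. In both models the cells are convex. The *error* of $\hat f$ is $\sup_{x\in K}\|f(x)-\hat f(x)\|$.

## 4 Main Results

**Theorem 4.1 (Trade-Off with Learned Prototypes).** *Let $K$ satisfy (1), let $f\in\mathcal B$, and let $L,J\ge1$ be integers. There are a flat MoMLP, and a tree MoMLP of height at most $C\log(2L)$, with the following properties. Each has at most $L$ ReLU experts, of width at most $C$ and depth at most $CJ$, and has error at most*

$$C\,(LJ^2)^{-\gamma}+C\,\mathbf 1[s>2]\;L^{-2/n}\,2^{-J}.$$

*If instead $f:K\to\mathbb R^m$ has a concave modulus of continuity $\omega$, the same holds with error at most $C\,\omega\big((LJ^2)^{-1/d}\big)$.*

These experts have size $O(J)$. The lower bounds allow experts of any shape, with arbitrary real weights.

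**Theorem 4.2 (Lower Bounds).** *Let $L,P\ge1$, and consider mixtures with at most $L$ experts of size at most $P$.*

**(i) Convex cells.** *Suppose $K$ contains a $d$-dimensional cube, where $d\in\{1,\dots,n\}$. For some $f\in\mathcal B$, every mixture with convex cells has error at least*

$$c\max\{(LP^2)^{-\gamma},\ (L2^P)^{-2/d}\}.$$

**(ii) General domains.** *Put $M=L(P^2+\log L)$. If $N_j(K)\ge CM$, then for some $f\in\mathcal B$, every flat or tree MoMLP has error at least $c\,2^{-j\beta}M^{-1/q}$. In particular, if $N_j(K)\gtrsim2^{jd}$ for all $j$, the worst-case error is at least $cM^{-\gamma}$.*

**(iii) Fixed routers.** *Suppose $N_j(K)\gtrsim2^{jd}$ for all $j$, and fix any partition into $L$ sets. For some $f\in\mathcal B$, every mixture with these cells has error at least $c\,L^{1/q}(LP^2)^{-\gamma}$.*

**Corollary 4.3 (The Exponent of Every Compact Set).** *Let $K$ have upper Minkowski dimension $d>0$, and let $r>0$. Let $L(\varepsilon)$ be the least $L$ such that every $f\in\mathcal B$ is approximated to error $\varepsilon$ by a flat MoMLP with at most $L$ experts of size at most $\varepsilon^{-r}$. Then*

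$$\limsup_{\varepsilon\to0}\frac{\log L(\varepsilon)}{\log(1/\varepsilon)}=\max\Big\{0,\ \frac1\gamma-2r\Big\}.$$

### 4.1 Discussion

**Sharpness.** Let $P$ exceed a suitable constant. On cubes and balls, with $s\le2$, the minimax error is $\asymp(LP^2)^{-s/n}$ for all $L$. For $s>2$, this rate holds when $P\ge C\log L$. By Theorem 4.2(i), it requires $P\ge(s/2-1)\log L-C$. On any set with $N_j(K)\asymp2^{jd}$, the minimax error is $\asymp(LP^2)^{-\gamma}$ when $P\ge C\log L$.

**The Value of Learning the Router.** Take $W^{1,2n}$ on the cube, with experts of size $\asymp\varepsilon^{-r}$ and $0\le r<n/2$. Learned prototypes need $\asymp\varepsilon^{2r-n}$ experts. By Theorem 4.2(iii), any fixed router needs at least the square of that number, up to a constant.

**Larger Regions of Specialization.** The theorem of [1] is phrased through balls of radius $\delta\asymp\varepsilon^{1/\alpha-2r/n}$ on which one expert is accurate. If $K$ has doubling number $2^d$, the rescaled sets $K\cap\overline B(v,\delta)$ satisfy (1) uniformly. The case $L=1$ of Theorem 4.1 therefore enlarges the radius to $\varepsilon^{1/\alpha-2r/d}$.

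### 4.2 Application: High Ambient Dimension

**Theorem 4.4 (Dimension-Free Trade-Off).** *Let $K$ be a nonempty compact subset of the unit ball of $\mathbb R^n$. Suppose that for each $j\ge0$ it is covered by at most $A2^{jd}$ balls of radius $2^{-j}$ centred in $K$. Let $d'>d>0$ and $0<\alpha\le1$, and suppose $\|f(x)-f(y)\|\le|x-y|^\alpha$ on $K$. For all $L,J\ge1$, a flat MoMLP with at most $L$ ReLU experts of size at most $C(n+J)$ has error at most $C(LJ^2)^{-\alpha/d'}$. So does a tree MoMLP of height at most $C\log(2L)$. Here $C$ depends on $A,d,d',\alpha,m$, but not on $n$.*

By comparison, the experts of [1] have both width and depth at least of order $n$.

## 5 Overview of Derivation

### 5.1 Technical Definitions

Fix a continuous $f:\mathbb R^n\to\mathbb R^m$, integers $k,J\ge1$ and $j_0\ge0$, and $\varepsilon>0$. If $k\ge3$, also fix $t>0$. Otherwise put $t=0$.

Let $\pi_Q^*$ be a best uniform approximation of $f$ on $Q$ by a polynomial map of total degree less than $k$, and let $e_k(Q)$ be its error. A dyadic cube meeting $K$ is *active* if $e_k(Q)>\varepsilon$. It is *curved* if $k\ge3$ and $e_2(Q)>t$. Both families are finite by uniform continuity. For active $Q$, put $b(Q)=1+\log(e_k(Q)/\varepsilon)$. Define

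$$H=\sum_{Q\text{ active}}(1+|j(Q)-j_0|)^4\,b(Q)^3,\qquad T=\#\{\text{curved cubes}\}.$$

The *weight* $w(Q)$ is the term of $Q$ in $H$ (zero if $Q$ is not active), plus $2J^2$ if $Q$ is curved. The *load* of a bounded set $E$ is

$$\lambda(E)=\sum\{w(Q):\ Q\cap E\ne\emptyset,\ \ell(Q)\le\operatorname{diam}E\}.$$

The load is monotone in $E$. Larger cubes are not charged, because their combined effect on $E$ can be stored in a bounded number of polynomials.

### 5.2 The Main Steps

First, an expert of depth $O(J)$ can carry a load of $J^2$.

**Lemma 5.1 (One Expert).** *If $E$ is compact and $\lambda(E)\le J^2$, then a ReLU MLP of width at most $C$ and depth at most $CJ$ approximates $f$ on $E\cap K$ to within $C\varepsilon+2^{-J}t$. Here $C=C(n,m,k)$.*

Second, both routers can divide any load evenly.

**Lemma 5.2 (Load Balancing).** *There are a constant $C$ and finitely many closed polyhedral cones $\Gamma_a$ covering $\mathbb R^n$, all depending only on $n$, with the following property. Let $w\ge0$ be a finitely supported weight on dyadic cubes with total $\Lambda$. Let $\tau>0$ and $L_0=\max\{1,C\Lambda/\tau\}$.*

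*(a) There is a set of at most $L_0$ prototypes $p$ such that $\lambda(V_p\cap(p+\Gamma_a))\le\tau$ for all $p,a$. Here $V_p$ is the closed Voronoi cell of $p$, intersected with $[0,1]^n$.*

*(b) There is a tree router with at most $L_0$ leaves and height at most $C\log(2L_0)$, such that the part of each cell in $[0,1]^n$ lies in a compact set of load at most $\tau$.*

Together these give a guarantee for each individual target, with no assumption on the compact set $K$.

**Theorem 5.3 (Technical Version of Theorem 4.1).** *There is $C=C(n,m,k)$ such that the following holds for every integer $L\ge\max\{1,C(H/J^2+T)\}$. There are a flat MoMLP, and a tree MoMLP of height at most $C\log(2L)$, with error at most $C\varepsilon+2^{-J}t$. Each has at most $L$ ReLU experts of width at most $C$ and depth at most $CJ$.*

Smoothness enters only through the next estimate.

**Lemma 5.4 (Total Load).** *Let $K$ satisfy (1), let $f\in\mathcal B$, and take $\varepsilon=2^{-j_0d\gamma}$. Then $H\lesssim2^{j_0d}$. If $s>2$, then also $T\lesssim t^{-n/2}$.*

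For the lower bound, counting routers costs a term $\log L$. We avoid it with one periodic sign pattern that defeats every expert on every large convex set, however thin.

**Lemma 5.5 (A Pattern That Is Hard Everywhere).** *Let $d\in\{1,\dots,n\}$, and let $D$ be as in (2). There are $C_1=C_1(d)\ge1$ and $\chi:\mathbb Z^d\to\{\pm1\}$ with the following property. For every bounded convex $V\subset\mathbb R^d$ of volume at least $C_1D$ and every $g\in\mathcal F_P$, there are $x\in V$ and $\sigma\in\{\pm1\}$ such that*

$$\chi\equiv\sigma\ \text{ on }\lfloor x\rfloor+\{0,1\}^d\qquad\text{and}\qquad\sigma\,g(x,0)\le0 .$$

## 6 Conclusion

In the regimes of Section 4.1, the optimal error of a MoMLP is determined by the product of its active size $P$ and its total size $LP$. The exponent is set by the box dimension of the domain and the smoothness of the target. When smoothness is measured in $L^q$ with $q<\infty$, the prototypes must depend on the target.

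## Limitations and Future Work

The results concern existence, not training. As in [1], the magnitude and precision of the weights are unrestricted. The constants of Theorem 4.1 grow rapidly with $n$, and Theorem 4.4 avoids this only for Hölder targets. Our flat and tree routers use different partitions, and we claim logarithmic routing cost only for the second. For general curved or fractal domains, the bounds need not match when $P^2\ll\log L$, or when $s>2$ and $P\lesssim\log L$. On cubes, the second error term is determined only as $L^{-2/n}2^{-\Theta(P)}$.

## A Appendix: Proofs

### A.1 Network Building Blocks

All networks constructed here are ReLU networks of bounded width. Since $v=v_+-(-v)_+$, a bounded number of values can be carried through any layers. Computations can thus be run in sequence, and their depths add. The following operations are exact and have bounded depth.

- The minimum, maximum or median of a bounded number of values.
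- A threshold, when its argument stays a fixed positive distance from the jump. This includes comparisons of integers.
- The product of a bit $\xi$ and a number $v\in[-R,R]$, which equals $\max\{-R\xi,\min\{v,R\xi\}\}$.

By [24, Propositions 2 and 3], multiplication on $[-1,1]^2$ can be computed to within $\eta\le1/2$ with bounded width and depth $O(\log(1/\eta))$. Iterating this, with intermediate values clipped to $[-1,1]$, gives the following.

**(Poly)** The map $((c_\mu),y)\mapsto\sum_{|\mu|<k}c_\mu y^\mu$, for $\|c_\mu\|\le R$ and $y\in[0,1]^n$, can be computed to within $\eta R$ in depth $O(\log(1/\eta))$.

The next lemma is a standard use of bit extraction [5, 6].

**Lemma A.1 (Rank).** *Let $I\subset\{1,\dots,M\}$. A network of depth $O(\sqrt M)$ maps $u\in\{0,\dots,M\}$ to $\#(I\cap[1,u])$ if $u\in I$, and to $0$ otherwise.*

*Proof.* Put $B=\lceil\sqrt M\rceil$. For $u\ge1$, write $u=aB+v$ with $0\le a<B$ and $1\le v\le B$. For $u=0$, put $a=v=0$. The numbers

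$$a,\qquad S=\#(I\cap[1,aB]),\qquad\theta=\sum_{i=1}^B\mathbf 1_I(aB+i)\,2^{B-i}$$

are affine functions of the thresholds $\mathbf 1[u>a'B]$, $1\le a'<B$. Accumulate them one threshold at a time, and compute $v=u-aB$.

Set $F=0$. For $i=1,\dots,B$, compute $\xi=\mathbf 1[\theta\ge2^{B-i}]$, subtract $\xi2^{B-i}$ from $\theta$, add $\xi\mathbf 1[i\le v]$ to $S$, and add $\xi\mathbf 1[i=v]$ to $F$. At the end, $S=\#(I\cap[1,u])$ and $F=\mathbf 1_I(u)$. Output $\min\{S,MF\}$. ∎

**Lemma A.2 (Variable-Length Lookup).** *Let $z_u$ and $b_u\ge1$ be integers with $|z_u|<2^{b_u}$, for $1\le u\le M$. A network of depth $O\big((\sum_ub_u^3)^{1/2}\big)$ maps $u$ to $z_u$ and $0$ to $0$.*

*Proof.* Treating positive and negative parts separately, assume $z_u\ge0$. Put $I_i=\{u:b_u>i\}$ for $0\le i<\max_ub_u$.

At stage $i$, the network holds the rank of $u$ in $I_i$, or $0$ if $u\notin I_i$. One use of Lemma A.1, followed by a minimum with $1$, gives the coefficient of $2^i$ in the binary expansion of $z_u$. That term is added to a running sum. A second use gives the rank in $I_{i+1}$. By Cauchy–Schwarz, the depth is at most a constant times

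$$\sum_i\sqrt{\#I_i}\lesssim\Big(\sum_i(1+i)^2\,\#I_i\Big)^{1/2}\le\Big(\sum_ub_u^3\Big)^{1/2}.\qquad∎$$

### A.2 Proof of Lemma 5.1

If $E\cap K$ has at most one point, use a constant network. Otherwise let $j_*\ge0$ be the least integer with $2^{-j_*}\le\operatorname{diam}E$. Call the cubes of $\mathcal D_{j_*}(E\cap K)$ *roots*. There are at most $4^n$ of them. No root is curved, since $\lambda(E)<2J^2$.

For $j\ge j_*$, let $\mathcal A_j$ consist of the active cubes in $\mathcal D_j(E\cap K)$. Since $e_k$ is monotone under inclusion, the parent of a cube in $\mathcal A_{j+1}$ lies in $\mathcal A_j$. Let $j^*\ge j_*$ be the first level with $\mathcal A_{j^*}=\emptyset$. Put $B_j=\sum_{Q\in\mathcal A_j}b(Q)^3$. Then $B_j\ge1$ for $j_*\le j<j^*$, and

$$\sum_{j\ge j_*}(1+|j-j_0|)^4B_j\le J^2.\tag{3}$$

**Step 1 – Quantized corrections.** For a root $Q$, put $\pi_Q=\pi_Q^*$. Suppose $\pi_Q$ is defined for $Q\in\mathcal A_j$. Let $Q'$ be a child of $Q$, with local coordinate $y\in[0,1]^n$. Round the coefficients of $(\pi^*_{Q'}-\pi_Q)/\varepsilon$ in this coordinate to vectors $z_{Q',\mu}\in\mathbb Z^m$, and put

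$$\pi_{Q'}=\pi_Q+\varepsilon\sum_{|\mu|<k}z_{Q',\mu}\,y^\mu.\tag{4}$$

Then $\sup_{Q'}\|\pi_{Q'}-\pi_{Q'}^*\|\le C\varepsilon$, so rounding errors do not accumulate. Also $\sup_{Q'}\|\pi^*_{Q'}-\pi_Q\|\le2e_k(Q)+C\varepsilon$. Equivalence of norms on polynomials gives

$$\|z_{Q',\mu}\|\le C\,2^{b(Q)}.\tag{5}$$

The union $\Omega$ of the cubes in $\mathcal D_{j^*}(E\cap K)$ contains $E\cap K$ in its interior. Let $\delta>0$, to be chosen in Step 3. Call $x\in\Omega$ *regular* if each coordinate is at distance at least $\delta$ from $2^{-j^*}\mathbb Z$.

A regular $x$ lies in a unique cube $Q_j$ at each level $j_*\le j\le j^*$, and all these cubes meet $E\cap K$. Let $j(x)$ be the first of these levels with $Q_j\notin\mathcal A_j$. Then $e_k(Q_{j(x)})\le\varepsilon$, so

$$\|f(x)-\pi_{Q_{j(x)}}(x)\|\le C\varepsilon.\tag{6}$$

**Step 2 – Evaluation at regular points.** Number $\mathcal A_{j_*}$ from $1$ in any order. A child of the $i$-th cube of $\mathcal A_j$ is specified by $\xi\in\{0,1\}^n$. Give it the *slot*

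$$u=2^n(i-1)+1+\sum_{a=1}^n2^{a-1}\xi_a,\tag{7}$$

and number $\mathcal A_{j+1}$ in increasing order of slots.

At level $j$, the network holds the local coordinate $y_j$ of $x$ in $Q_j$, the number $i_j$ of $Q_j$ in $\mathcal A_j$ (or $0$ if $Q_j\notin\mathcal A_j$), and a running sum.

The root indicators are exact at regular points. They give $y_{j_*}$ and $i_{j_*}$ in bounded depth. If $k\le2$, each root polynomial is affine. If $k\ge3$, it differs from an affine map by a polynomial of norm at most $e_k(Q)+e_2(Q)\le2t$ on the root $Q$. Use the indicators to select the affine part and the coefficients of the remainder. By (Poly), we can initialize the sum to $\pi_{Q_{j_*}}(x)$, within $2^{-J}t$, in depth $O(J)$.

To pass from level $j<j^*$ to level $j+1$, do the following.

1. Compute $\xi_a=\mathbf 1[(y_j)_a>1/2]$ and $y_{j+1}=2y_j-\xi$.
2. Compute the positive part $u$ of (7), with $i=i_j$. This is the slot of $Q_{j+1}$ if $i_j\ge1$, and is $0$ if $i_j=0$.
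3. Obtain $i_{j+1}$ from $u$ by Lemma A.1. Obtain the vectors $z_{Q_{j+1},\mu}$ by Lemma A.2, which returns zeros if $u=0$. By (5), this takes depth $O(\sqrt{B_j})$.
4. Add the correction in (4) to the sum, with error at most $\varepsilon(1+|j-j_0|)^{-2}$. By (5) and (Poly), this takes depth $O\big(\max_{Q\in\mathcal A_j}b(Q)+\log(2+|j-j_0|)\big)$.

Level $j$ thus costs depth $O((1+|j-j_0|)\sqrt{B_j})$. By (3),

$$\sum_j(1+|j-j_0|)\sqrt{B_j}\le\Big(\sum_j(1+|j-j_0|)^{-2}\Big)^{1/2}J\le2J .$$

The evaluation errors of the corrections sum to $O(\varepsilon)$. By (6), the resulting network $g$ is within $C\varepsilon+2^{-J}t$ of $f$ at every regular point. Its width and depth do not depend on $\delta$.

**Step 3 – All points.** For $x\in E\cap K$, put $x^{(i)}=x+2i\delta(1,\dots,1)$, $0\le i\le2n$. By compactness, we can choose $\delta<2^{-j^*}/(4n+2)$ so that always $x^{(i)}\in\Omega$ and $\|f(x^{(i)})-f(x)\|\le\varepsilon$.

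Each coordinate is at distance less than $\delta$ from $2^{-j^*}\mathbb Z$ for at most one $i$. Hence at least $n+1$ of the $2n+1$ points are regular. The coordinatewise median of the values $g(x^{(i)})$ is the required network. ∎

### A.3 Proofs of Lemma 5.2 and Theorem 5.3

A compact convex set $E$ of positive diameter is *$\kappa$-fat* if it contains a ball of radius $\kappa\operatorname{diam}E$. Shrinking $E$ about one of its points shows that

$$x\in E,\ \ 0<\rho\le\operatorname{diam}E\quad\Longrightarrow\quad E\cap\overline B(x,\rho)\text{ contains a ball of radius }\kappa\rho.\tag{8}$$

We use the theorem on balanced aspect ratio trees of Duncan, Goodrich and Kobourov [19].

**(BAR)** For each $n$ there are $\kappa_n>0$ and $\nu_n$ with the following property. For every finite $X\subset\mathbb R^n$ with $\#X\ge2$, some convex polytope containing $X$ has a binary partition by hyperplanes with $O(\#X)$ leaves and height $O(\log\#X)$. Every leaf region is $\kappa_n$-fat and has at most $\nu_n$ points of $X$ in its interior.

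*Proof of Lemma 5.2.* If $\Lambda\le\tau$, one cell suffices. Assume $\Lambda>\tau$.

**Step 1 – Piercing.** Fix $\kappa>0$ and an integer $\nu\ge1$. Call a $\kappa$-fat set *heavy* if its load exceeds $\tau$. We construct a set $X$ of at most $C(n,\kappa,\nu)\Lambda/\tau$ points that has at least $\nu$ points in the interior of every heavy set.

The diameters of heavy sets are bounded away from zero, because $w$ has finite support. Choose heavy sets $E_1,E_2,\dots$ greedily. The set $E_i$ must be disjoint from the earlier ones, and its diameter $\delta_i$ must be at most twice the infimum among such heavy sets.

Suppose a cube $Q$ contributes to $\lambda(E_i)$. By (8), $E_i$ contains a ball of radius $\kappa\ell(Q)$ inside the $\ell(Q)$-neighbourhood of $Q$. The $E_i$ are disjoint, so by volume this happens for at most $C(n,\kappa)$ indices $i$. Hence $\sum_i\lambda(E_i)\le C\Lambda$, and the selection stops after at most $C\Lambda/\tau$ steps.

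Every heavy $E$ now meets some $E_i$. For the first such $i$, the set $E$ was eligible at step $i$, so $\operatorname{diam}E\ge\delta_i/2$. By (8), $E$ contains a ball of radius $\kappa\delta_i/2$ inside the $(\delta_i/2)$-neighbourhood of $E_i$.

For each $i$, put into $X$ the points of a grid of mesh $c\delta_i$ lying in this neighbourhood. This adds a bounded number of points per index. For small $c=c(n,\kappa,\nu)$, each such ball has at least $\nu$ of them in its interior.

**Step 2 – Voronoi cells.** Take $\kappa=1/2$ and $\nu=1$, and use $X$ as the prototypes. It is nonempty, since a large ball is heavy. Every closed ball whose interior misses $X$ has load at most $\tau$.

Choose the cones $\Gamma_a$ so that any two nonzero vectors of one cone form an angle of at most $\pi/3$. Suppose $E=V_p\cap(p+\Gamma_a)$ has more than one point, as otherwise its load is zero. Let $y\in E$ be farthest from $p$. For $x\in E$,

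$$|x-y|^2\le|x-p|^2+|y-p|^2-|x-p|\,|y-p|\le|y-p|^2 .$$

So $E\subset\overline B(y,|y-p|)$. The interior of this ball misses $X$, because $y\in V_p$. Hence $\lambda(E)\le\tau$.

**Step 3 – Trees.** Take $\kappa=\kappa_n$ and $\nu=\nu_n+1$. Add the corners of $[0,1]^n$ to $X$, so that the polytope in (BAR) contains the cube. No leaf region can be heavy, which proves (b). ∎

*Proof of Theorem 5.3.* Apply Lemma 5.2 with $\tau=J^2$ and $\Lambda=H+2J^2T$. For the tree router, Lemma 5.1 supplies each expert.

For the flat router, fix a prototype $p$. Lemma 5.1 gives networks $g_a$ with error at most $\eta=C\varepsilon+2^{-J}t$ on $K\cap V_p\cap(p+\Gamma_a)$. Let $\phi_a$ be the sum of the positive parts of the affine constraints defining $p+\Gamma_a$, so that $\phi_a\ge0$ vanishes exactly on that cone. Define, coordinatewise,

$$\hat f_p=\max_a\,(g_a-R\phi_a).$$

Since the cones cover $\mathbb R^n$, we have $\hat f_p\ge f-\eta$ on $K\cap V_p$.

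For the upper bound, consider the points of $K\cap V_p$ where some coordinate of $g_a-f$ is at least $\eta+\varepsilon$. They form a compact set disjoint from $p+\Gamma_a$, so $\phi_a$ is bounded away from zero there. For large $R$, it follows that $\hat f_p\le f+\eta+\varepsilon$ on $K\cap V_p$. The number of cones depends only on $n$, so $\hat f_p$ has bounded width and depth $O(J)$. ∎

### A.4 Proofs of Lemma 5.4 and Theorem 4.1

*Proof of Lemma 5.4.* **Step 1 – Local errors.** We first show that

$$\big\|(e_k(Q))_{Q\in\mathcal D_j}\big\|_{\ell^q}\lesssim2^{-j\beta}.\tag{9}$$

Let $p_Q$ be a best $L^q(Q)$ approximation of $f$ of degree less than $k$. Whitney's inequality [25, Section 2] gives, for $q<\infty$,

$$\|f-p_Q\|_{L^q(Q)}^q\lesssim\ell(Q)^{-n}\int_{|u|\le\sqrt n\,\ell(Q)}\int_Q\|\Delta_u^kf(x)\|^q\,dx\,du .$$

For $q=\infty$, it bounds $e_k(Q)$ by a constant times the corresponding supremum, which is (9).

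For $q<\infty$, put $a(Q)=\ell(Q)^{-n/q}\|f-p_Q\|_{L^q(Q)}$. Summing over $\mathcal D_j$ gives $\|(a(Q))_{Q\in\mathcal D_j}\|_{\ell^q}\lesssim2^{-j\beta}$. If $Q'$ is a child of $Q$, equivalence of (quasi-)norms on polynomials gives $\sup_{Q'}\|p_{Q'}-p_Q\|\lesssim a(Q)+a(Q')$. By continuity of $f$, we have $p_Q(x)\to f(x)$ along cubes shrinking to $x$. Telescoping yields

$$e_k(Q)\lesssim\sum_{i\ge j}\max\{a(Q'):Q'\in\mathcal D_i,\ Q'\subset Q\}.$$

The $i$-th term has $\ell^q$ (quasi-)norm $O(2^{-i\beta})$ over $Q\in\mathcal D_j$. Since $\|\cdot\|_{\ell^q}^{\min\{1,q\}}$ is subadditive, (9) follows.

**Step 2 – The bound on $H$.** Let $S_j$ be the sum of $b(Q)^3$ over the active cubes of level $j$. Recall that $\varepsilon=2^{-j_0(\beta+d/q)}$.

If $q=\infty$, then (9) gives $b(Q)\lesssim1+|j-j_0|$ and excludes active cubes with $j>j_0+C$. So (1) gives $H\lesssim2^{j_0d}$.

Let $q<\infty$. For $j\ge j_0$, the inequality $b(Q)^3\lesssim(e_k(Q)/\varepsilon)^q$ gives

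$$S_j\lesssim2^{j_0d}\,2^{-(j-j_0)\beta q}.$$

For $j<j_0$, put $\varepsilon_j=2^{-j(\beta+d/q)}$. Then $b(Q)^3\lesssim(1+j_0-j)^3+(e_k(Q)/\varepsilon_j)^q$. By (1) and (9),

$$S_j\lesssim(1+j_0-j)^3\,2^{jd}.$$

Both estimates decay geometrically away from $j_0$, so $H=\sum_j(1+|j-j_0|)^4S_j\lesssim2^{j_0d}$.

**Step 3 – The bound on $T$.** Let $s>2$. Put $\hat e(Q)=1$ at level $0$ and $\hat e(Q)=e_k(Q)$ at other levels. Let $Q_0\supset\dots\supset Q_j=Q$ be the dyadic ancestors of $Q$, and write

$$\pi_Q^*=\pi^*_{Q_0}+\sum_{i=1}^j(\pi^*_{Q_i}-\pi^*_{Q_{i-1}}).$$

The first polynomial is bounded by $2$ on $Q_0$, and the $i$-th difference is bounded by $2e_k(Q_{i-1})$ on $Q_i$. By norm equivalence and Taylor's formula, a polynomial of degree less than $k$ bounded by $1$ on $Q_i$ is within $C4^{i-j}$ of an affine map on $Q$. Therefore

$$e_2(Q)\lesssim\sum_{i=0}^j4^{i-j}\,\hat e(Q_i).$$

If $Q$ is curved, some $i\le j$ must satisfy $4^{j-i}\le Y:=C(1+i)^2\hat e(Q_i)/t$. A given $Q_i$ contains at most $2Y^{n/2}$ dyadic cubes satisfying this inequality. Hence

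$$T\lesssim t^{-n/2}\sum_{i\ge0}(1+i)^n\sum_{Q\in\mathcal D_i(K)}\hat e(Q)^{n/2}.$$

If $q\le n/2$, the inner sum is $O(2^{-i\beta n/2})$ by (9). If $q>n/2$, it is $O(2^{-in(s/2-1)})$ by (9), Hölder's inequality and $N_i(K)\lesssim2^{in}$. In both cases the series converges. ∎

*Proof of Theorem 4.1.* Let $C'$ be a large constant. If $LJ^2<C'$, the zero map suffices for $f\in\mathcal B$. Otherwise let $j_0\ge0$ be the largest integer with $C'2^{j_0d}\le LJ^2$. Put $\varepsilon=2^{-j_0d\gamma}\lesssim(LJ^2)^{-\gamma}$.

If $s>2$, take $t=C'L^{-2/n}$. If $s\le2$, then $k\le2$ and $t=T=0$. By Lemma 5.4, the hypothesis of Theorem 5.3 holds when $C'$ is large enough. This proves the first assertion.

Now let $f$ have a concave modulus $\omega$, which we may assume is nonzero. Extend each coordinate to $\mathbb R^n$ by McShane's formula $\inf_{y\in K}\{f_i(y)+\omega(|x-y|)\}$, which preserves the modulus. Take $k=1$, the same $j_0$ (or $j_0=0$ if $LJ^2<C'$), and $\varepsilon=\omega(\sqrt n\,2^{-j_0})$.

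Active cubes have level $j<j_0$, and concavity gives $b(Q)\le1+j_0-j$. So $H\lesssim2^{j_0d}$, and $H=0$ if $j_0=0$. Theorem 5.3 applies, and concavity gives $\varepsilon\lesssim\omega((LJ^2)^{-1/d})$. ∎

### A.5 Proofs of the Lower Bounds

We use Warren's bound in the following form [23]: $S\ge v$ real polynomials of degree at most $\delta$ in $v$ variables have at most $(8e\delta S/v)^v$ sign vectors in $\{-,0,+\}^S$.

*Proof of Lemma 5.5.* Constants here depend only on $d$. Let $M$ be a power of two with $C'D\le M<2C'D$, where $C'$ is large. Put $\Delta=3\sqrt d$.

**Step 1 – A grid inside $V$.** By John's ellipsoid theorem, $V$ contains a closed rectangular box, not necessarily axis-parallel, of volume at least $c\operatorname{vol}V$. For $C_1$ large relative to $C'$, its sides $a_i$ satisfy $\prod_ia_i\ge(2\Delta)^dM$.

Side $i$ holds $\lfloor a_i/\Delta\rfloor+1\ge a_i/\Delta$ points at spacing $\Delta$. Round these numbers down to powers of two, and reduce them further until their product is $M$. Thus $V$ contains points

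$$x_u=v+\Delta Uu,\qquad u\in\mathcal G=\prod_{i=1}^d\{0,\dots,m_i-1\},\qquad\prod_im_i=M,$$

where $v\in\mathbb R^d$ and $U$ is orthogonal. These points have diameter less than $\Delta M$. Any two of them differ by at least $3$ in some coordinate.

**Step 2 – A random periodic pattern.** Put $R=\lceil\Delta M\rceil+3$. Let $\chi$ be $R$-periodic in each coordinate, with independent uniform signs on $(\mathbb Z/R\mathbb Z)^d$. For any grid as in Step 1, the $2^dM$ points of the sets $\lfloor x_u\rfloor+\{0,1\}^d$ are distinct modulo $R$.

Fix the array $(\lfloor x_u\rfloor)_u$ and signs $(\sigma_u)_u$. The events "$\chi\equiv\sigma_u$ on $\lfloor x_u\rfloor+\{0,1\}^d$" are independent, and each has probability $p=2^{-2^d}$. The probability that none occurs is $(1-p)^M$.

**Step 3 – The union bound.** By periodicity of $\chi$ and translation invariance of $\mathcal F_P$, it suffices to treat $v\in[0,R)^d$. There are at most $M^d$ choices of $\mathcal G$. For each, the array $(\lfloor x_u\rfloor)_u$ is determined by the signs of $O(MR)$ affine functions of $(v,U)\in\mathbb R^{d+d^2}$. So there are at most $(CM)^C$ arrays.

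Given $g\in\mathcal F_P$, put $\sigma_u=-1$ if $g(x_u,0)>0$, and $\sigma_u=1$ otherwise. Since $\mathcal F_P$ is closed under affine precomposition, these signs come from a labeling of the fixed set $\mathcal G\times\{0\}$ by $\mathcal F_P$. There are at most $(eM/D)^D$ such labelings, as $g,v,U$ all vary. The total failure probability is therefore at most

$$M^d(CM)^C(eM/D)^D(1-p)^M.$$

This is less than $1$ for large $C'$, uniformly in $D\ge1$. ∎

*Proof of Theorem 4.2.* We use targets with only one nonzero coordinate, so we may take $m=1$.

Let $0<h\le1$ and $S\ge1$. Suppose a smooth $F$ is supported on a set of measure $O(Sh^n)$ and satisfies $|\partial^\mu F|\lesssim h^{-|\mu|}$ for $|\mu|\le k$. Since $k\ge s$,

$$\|\Delta_u^kF\|_{L^q}\lesssim\min\{1,|u|/h\}^k(Sh^n)^{1/q}\le|u|^sh^{-\beta}S^{1/q}.$$

Consequently,

$$c\,h^\beta S^{-1/q}F\in\mathcal B.\tag{10}$$

**(i)** The class $\mathcal B$, the experts and convexity are preserved by rigid motions. So assume $K\supset[0,\rho]^d\times\{0\}$ with $0<\rho\le1$. Put $h=\rho(C_1LD)^{-1/d}$.

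Choose a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\phi(\cdot-z)=1$. Choose a smooth compactly supported $\psi$ on $\mathbb R^{n-d}$ with $\psi(0)=1$, omitting it if $d=n$. With $\chi$ from Lemma 5.5, let

$$F(x',x'')=\psi(x''/h)\sum_{z\in\mathbb Z^d\cap[-1,\rho/h+1]^d}\chi(z)\,\phi(x'/h-z).$$

By (10) with $S=LD$, we have $f=aF\in\mathcal B$ for some $a\asymp(LD)^{-\gamma}$.

One cell meets the cube in a convex set of $d$-dimensional volume at least $\rho^d/L=C_1Dh^d$. Rescale by $1/h$ and apply Lemma 5.5. This gives a point of the cell where $f=\sigma a$ and $\sigma\hat f\le0$. The error is at least $a\asymp(LP^2)^{-\gamma}$.

For the other term, we count affine pieces as in [24]. By (10), some $f\in\mathcal B$ equals $c|x|^2$ on the cube. The activation patterns of an expert partition $\mathbb R^n$ into at most $2^P$ convex sets on which it is affine. So $\hat f$ is affine on a convex subset of the cube of volume at least $\rho^d/(L2^P)$. This subset contains a segment of length $l\gtrsim(L2^P)^{-1/d}$. Taking the second difference at its endpoints and midpoint shows that the error is at least $cl^2/8$. Use whichever of the two targets gives the larger bound.

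**(ii)** Put $S=\lceil C'M\rceil$ with $C'$ large, and assume $N_j(K)\ge3^nS$. Some residue class of cubes modulo $3$ provides points $x_1,\dots,x_S\in K$ at mutual distance at least $2h$, where $h=2^{-j}$.

A flat router assigns these points according to the signs of at most $SL^2$ quadratics in at most $nL$ variables. A tree router has at most $4^L$ shapes, and each node splits the points in at most $(CS)^{n+1}$ ways. Altogether there are at most $(2SL)^{CL}$ assignments.

For a fixed assignment, the labelings $\mathbf 1[\hat f>0]$ have VC dimension at most $LD$, since any larger set has more than $D$ points in one cell. The total number of labelings is thus at most

$$(2SL)^{CL}\Big(\frac{eS}{LD}\Big)^{LD}.$$

Since $S/L\ge C'(P^2+\log L)$, this is less than $2^S$ for large $C'$. Let $(\sigma_i)\in\{\pm1\}^S$ describe a missing labeling. Take a smooth $\phi$ supported in the open unit ball with $\phi(0)=1$. Applying (10) to $F=\sum_i\sigma_i\phi((\cdot-x_i)/h)$ gives a target with error at least $ch^\beta S^{-1/q}$.

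If $N_j(K)\gtrsim2^{jd}$ for all $j$, we can choose $j$ with $h\gtrsim M^{-1/d}$. This gives $cM^{-\gamma}$.

**(iii)** In the same way, choose $LD+1$ points of $K$ at mutual distance at least $2h$, with $h\asymp(LD)^{-1/d}$ and $h\le1$. One of the fixed cells contains $D+1$ of them. By (2), $\mathcal F_P$ misses some labeling of those points. Place bumps only at them. By (10), the error is at least

$$ch^\beta(D+1)^{-1/q}\asymp L^{1/q}(LP^2)^{-\gamma}.\qquad∎$$

*Proof of Corollary 4.3.* For $d'>d$, apply Theorem 4.1 with $d'$ and $J=\lfloor c\varepsilon^{-r}\rfloor$. Since $2^{-J}=o(\varepsilon)$, we get $L(\varepsilon)\lesssim1+\varepsilon^{2r-1/\gamma(d')}$ for small $\varepsilon$.

For $0<d'<d$, infinitely many $j$ satisfy $N_j(K)\ge2^{jd'}$. For these $j$, put $\varepsilon=c'2^{-j(\beta+d'/q)}$ with $c'$ small. Theorem 4.2(ii) forces

$$L(\varepsilon)\big(\varepsilon^{-2r}+\log L(\varepsilon)\big)\gtrsim2^{jd'}\asymp\varepsilon^{-1/\gamma(d')},$$

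since otherwise some target has error greater than $\varepsilon$. The upper bound shows that $\log L(\varepsilon)=o(\varepsilon^{-2r})$. Let $d'\to d$ in both estimates. ∎

### A.6 Proof of Theorem 4.4

Constants in this proof do not depend on $n$. Choose $\theta\in(0,1/2)$ with $(1-\theta)(1-2\theta)\ge d/d'$, and an integer $n'>2d/\theta$. For $n$ below any fixed bound, the claim follows from Theorem 4.1 after rescaling. So assume $n$ is large in terms of $n'$.

**Step 1 – A random projection.** Let $Z_j\subset K$ be the centres of the cover at scale $2^{-j}$. Let $G$ be an $n'\times n$ matrix of independent standard Gaussians. For a unit vector $v$,

$$\Pr(|Gv|<u)\le u^{n'},\qquad\Pr(|Gv|>u)\le2n'e^{-u^2/(2n')}.$$

There are $O(2^{2jd})$ pairs in $Z_j\cup Z_{j+1}$, and $\theta n'>2d$. A union bound shows that, with probability at least $3/4$,

$$C^{-1}2^{-\theta j}|z-z'|\le|G(z-z')|\le C2^{\theta j}|z-z'|\qquad(j\ge0,\ z,z'\in Z_j\cup Z_{j+1}).\tag{11}$$

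By the law of large numbers, with probability at least $3/4$ the eigenvalues of $GG^\top/n$ lie in $[1/2,2]$. Fix $G$ satisfying both events, and replace it by $(GG^\top/n)^{-1/2}G$. Then (11) persists and $GG^\top=nI$.

**Step 2 – The projected problem.** For $x\in K$, let $z_j(x)$ be a nearest point of $Z_j$. Summing (11) along $z_j(x),z_{j+1}(x),\dots$ gives

$$|G(x-z_j(x))|\le C2^{-(1-\theta)j}.$$

So $G(K)$ has bounded diameter, and it is covered by $A2^{jd}$ balls of radius $C2^{-(1-\theta)j}$. Hence some map $\Phi(x)=cGx+y_0$ sends $K$ into $[0,1]^{n'}$, and $\Phi(K)$ satisfies (1) with exponent $d/(1-\theta)$.

For $x,y\in K$, the lower bound in (11) gives, for every $j$,

$$|x-y|\le C2^{\theta j}|G(x-y)|+C2^{-(1-2\theta)j}.$$

Letting $j\to\infty$ shows that $\Phi$ is injective on $K$. Choosing $2^{-j}\asymp|G(x-y)|$ gives $|x-y|\le C|\Phi(x)-\Phi(y)|^{1-2\theta}$. Thus $f\circ(\Phi|_K)^{-1}$ is $\alpha(1-2\theta)$-Hölder with a bounded constant. Theorem 4.1, in dimension $n'$, approximates it on $\Phi(K)$ with error at most $C(LJ^2)^{-\alpha/d'}$.

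**Step 3 – Lifting.** Absorb $\Phi$ into the first layer of each expert, which adds $O(n)$ parameters. For each prototype $p\in\mathbb R^{n'}$, let $\tilde p$ be the point of the row space of $G$ with $\Phi(\tilde p)=p$. Let $x_\perp$ be the component of $x$ in $\ker G$. Then

$$|x-\tilde p|^2=|x_\perp|^2+\frac{|\Phi(x)-p|^2}{c^2n}.$$

All comparisons between prototypes are therefore preserved, for both routers. ∎
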